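# Asymptotically Optimal Real-Time Tag Suppression against an Informed Attacker

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tag suppression conceals a user's interests by withholding a fraction $\sigma$ of their tags. We determine how much it can achieve against an attacker who knows the strategy and crawls the published histogram $J$ times. In our model, up to $N$ tags from $n$ categories arrive in arbitrary order, each is published or suppressed on arrival, and the suppressed fraction may never exceed $\sigma$. For fixed $\sigma$, $n\leqslant\sqrt N$ and $J=(\ln N)^{o(1)}$, we prove that the least achievable maximal leakage is $(1+o(1))\,nJ\ln\ln N$. One randomized strategy attains this value without knowing $N$, $J$ or the times of the crawls. For a single crawl and $(\ln N)^3\leqslant n\leqslant\sqrt N$, we also find the price of deciding on arrival. Asymptotically, it is a factor $1/(1-\sigma)$ in maximal leakage, and a factor $1$ in Shannon leakage.

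*Keywords:* Information privacy, tag suppression, maximal leakage, online algorithms

## 1. Introduction

Collaborative tagging lets people organize the Web by attaching labels to its resources. These labels also describe their authors, since anyone who counts a user's tags by topic obtains a profile of that user's interests. Parra-Arnau, Rebollo-Monedero, Forné, Muñoz and Esparza [1] proposed that users defend themselves by withholding some tags. They measured privacy by the entropy of the published profile, and showed that it is maximized by a water-filling rule which trims the largest categories to a common level.

Two features of that work motivate ours. First, its attacker is assumed not to know that suppression takes place. Secondly, its optimization acts on a complete profile, whereas its architecture must rule on each tag as the user submits it. We ask how far any strategy can go when the attacker is informed and decisions are made in real time.

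### 1.1. Batch vs. Real-Time Suppression

A user who holds all their tags in advance has a simple defense against an informed attacker. Suppose that the total number $t$ of tags is public, and that only the final suppression rate matters. Rounding each of the $n$ counts down to a multiple of $\lfloor\sigma t/n\rfloor+1$ suppresses at most $\sigma t$ tags, and the number of possible outcomes is bounded independently of $t$.

Rounding is unavailable in real time. A published count grows in unit steps, so it visits every intermediate value, and the user may abandon the topic at any of them. Moreover, a user who does not know when their activity will end must respect the suppression rate throughout. We shall see that these requirements make bounded leakage impossible, although randomization can make its growth extremely slow.

### 1.2. Contribution and Plan of this Paper

We consider at most $N$ tags arriving in arbitrary order, and a fixed rate $\sigma\in(0,1)$ enforced at all times. The attacker observes $J$ published histograms and nothing else. Our results, as $N\to\infty$, are the following.

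- For fixed $n$ and $J$, every deterministic real-time strategy leaks $nJ\ln N-O(1)$ nats, which is within a constant of suppressing nothing. For $J=1$, so does the water-filling rule.
- For $n\leqslant\sqrt N$ and $J\leqslant\ln N$, every randomized real-time strategy has maximal leakage at least $nJ(\ln\ln N-\ln J-O(1))$.
- One real-time strategy, whose only parameter is $\sigma$, has maximal leakage at most $nJ(\ln\ln N+4\ln\ln\ln N+O(1))$, simultaneously for all $n$ and $J$.
- For $J=1$ and fixed $n$, we find the optimal leakage up to an additive $o(1)$.
- For $J=1$ and $(\ln N)^3\leqslant n\leqslant\sqrt N$, knowing the future would reduce the optimal maximal leakage by a factor tending to $1-\sigma$. It would not change the optimal Shannon leakage to first order.

Section 2 reviews related work. Section 3 presents the adversarial model, the privacy metrics and the architecture of our strategies. Section 4 formulates the trade-off between leakage and suppression, and Sec. 5 analyzes it. Section 6 gives a numerical example, and Sec. 7 concludes.

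## 2. State of the Art

The approach of [1] was later extended to the joint forgery and suppression of ratings [2]. Balsa, Troncoso and Diaz [3] pointed out, in the context of web search, that an attacker who knows a profile obfuscation method may partly undo it. The effect of suppression on differential privacy is studied in [4].

Our main metric is maximal leakage [5]. The closest work on its optimization is due to Liao, Kosut, Sankar and Calmon [6], who consider mechanisms that see their whole input and must meet a distortion constraint with probability one. They reduce the problem to a fractional covering, and their results imply that the optimal maximal leakage equals the optimal Shannon capacity. For batch suppression, the corresponding geometric problem is to cover a simplex with smaller homothetic copies. Chen, He and Wu [7] recently showed that, with $2^n$ copies in dimension $n$, the volume bound on their size is asymptotically attained. These results place no causality constraint on the mechanism. We prove that the equality in [6] fails in real time, and by how much. A leakage penalty for early decisions has also been computed in a different model, concerning audit receipts [8].

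Doubly logarithmic leakage is familiar from padding. Rounding a known file length to a roughly geometric grid reveals $O(\log\log N)$ bits [9], and we use such a grid in one of our converse arguments. Algorithms for optimizing the padding of given objects, or of given sequences of objects, appear in [10, 11]. In these problems the mechanism knows each value that will be observed. In ours, it knows neither where a count will stop nor when it will be read.

Our strategy for repeated crawls borrows the idea of independent noise at all dyadic scales from private continual counting [12, 13]. Here the noise must keep every count monotone and within a hard budget, which leads to a different choice of amplitudes. Its analysis relies on Cartesian trees [14] and on Ball's theorem on sections of the cube [15]. We are not aware of earlier bounds for the problem formulated in Sec. 4.

## 3. An Architecture for Real-Time Tag Suppression

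This section specifies what the user generates, what the attacker sees, and the form taken by our strategies.

### 3.1. User Profile Construction

As in [1], each tag belongs to a category in $\{1,\dots,n\}$. Let $x(t)$ be the vector counting the first $t$ tags by category, and let $Y(t)$ count those among them that are published. We write $|\cdot|$ for the sum of the entries of a vector or array. The actual profile is $x(t)/t$, and the apparent profile is $s=Y(t)/|Y(t)|$. We assume no statistical model for the tags, so interests may change over time.

### 3.2. Adversarial Model

The attacker knows the strategy, but not the user's private random seed. It crawls the server $J$ times. Let $t_1\leqslant\dots\leqslant t_J\leqslant N$ be the numbers of tags generated before these crawls. A *history* $h$ consists of these numbers and the sequence of the first $t_J$ tags. The attacker observes only
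$$Y=(Y(t_1),\dots,Y(t_J)).$$
The user is not notified of the crawls. A strategy thus defines a finite channel $P(y\mid h)$.

### 3.3. Privacy Metric

The *maximal leakage* and the *Shannon leakage* of a strategy are
$$L=\ln\sum_y\max_hP(y\mid h),\qquad C=\max \mathrm I(h;Y),$$
where the mutual information is maximized over all distributions of the history. For any prior of full support, $e^L$ is the supremum of the factors by which the observation can multiply the probability of guessing a possibly randomized function of the history [5].

We shall use the standard bound
$$C\leqslant\max_h\mathrm D\big(P(\cdot\mid h)\,\|\,Q\big),\tag{1}$$
valid for every distribution $Q$ [16]. Taking $Q(y)$ proportional to $\max_hP(y\mid h)$ gives $C\leqslant L$. For a deterministic strategy, both quantities equal the logarithm of the number of possible observations.

### 3.4. Architecture

Our lower bounds allow strategies to coordinate the categories in any way. Our constructions are built from two modules that treat each category separately.

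**Schedule Generator.** For each category, this module draws an independent copy of a random function $F$, called the *schedule*, satisfying
$$F(0)=0,\qquad(1-\sigma)(u'-u)\leqslant F(u')-F(u)\leqslant u'-u\quad\text{for }0\leqslant u\leqslant u'.\tag{2}$$

**Publication Gate.** This module publishes the $u$th tag of the category if, and only if, $\lceil F(u)\rceil>\lceil F(u-1)\rceil$.

By (2), exactly $\lceil F(u)\rceil\geqslant(1-\sigma)u$ of the first $u$ tags of the category are published. The distribution of $F$ will be chosen in Sec. 5.

## 4. Formulation of the Trade-Off between Leakage and Suppression

A strategy has *rate* $\sigma\in(0,1)$ if, for every sequence of tags and every seed,
$$t-|Y(t)|\leqslant\sigma t\quad\text{for all }t.\tag{3}$$
It is *real-time* if its decision on each tag depends only on that tag, the preceding tags and the seed, which is independent of the history. A *clairvoyant* strategy must also satisfy (3), but may inspect the entire history first.

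We define the *leakage-suppression functions*
$$\mathcal L_J(\sigma)=\inf L,\qquad\mathcal C_J(\sigma)=\inf C,$$
where the infima range over real-time strategies of rate $\sigma$. These strategies may depend on $n$, $J$ and $N$.

Throughout, we write
$$\rho=1-\sigma,\qquad\theta=\sigma/\rho,\qquad\lambda=\ln(1/\rho),$$
and $b(k)=1+\lfloor\log_2k\rfloor$ for the binary length of a positive integer $k$. Condition (3) says that the number of suppressed tags never exceeds $\theta$ times the number of published ones.

## 5. Optimal Real-Time Tag Suppression

We first prove lower bounds, and then construct strategies that match them. We shall repeatedly use the following consequence of summation by parts. If $w_1\geqslant\dots\geqslant w_m\geqslant0$, then
$$\sum_{k\leqslant l}a_k\leqslant\sum_{k\leqslant l}a'_k\ \text{ for all }l\quad\Longrightarrow\quad\sum_ka_kw_k\leqslant\sum_ka'_kw_k.\tag{4}$$

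### 5.1. Deterministic Strategies

An observation is equivalent to an $n\times J$ array $d$, whose entry $(i,j)$ is the number of tags of category $i$ published in the period ending at crawl $j$. Denote this observation by $y(d)$.

Put $m=nJ$, and list the entries as $d_1,\dots,d_m$, period by period, in any chosen order within each period. For a vector $r$ of nonnegative integers, let $h(d,r)$ be the following history. It consists of $m$ consecutive runs, the $k$th of which contains $d_k+r_k$ tags of the category of entry $k$. A crawl follows every $n$th run.

**Lemma 5.1** (Steering). *Fix a real-time strategy of rate $\sigma$, and an array with $|d|\leqslant\rho N$, listed as above. Let $R$ be the set of nonnegative integer vectors $r$ such that*
$$\sum_{k\leqslant l}r_k\leqslant\theta\sum_{k\leqslant l}d_k\quad\text{for }l=1,\dots,m.\tag{5}$$

i. *For every seed, there is an $r\in R$ such that $h(d,r)$ produces $y(d)$.*

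ii. *For any weights $w_1\geqslant\dots\geqslant w_m>0$, there is an $r\in R$ such that*
$$P\big(y(d)\mid h(d,r)\big)\geqslant\prod_{k=1}^m\frac{e^{-\theta d_kw_k}}{1+1/w_k}.$$

**Proof** Every $r\in R$ gives a history of length at most $(1+\theta)|d|\leqslant N$. Fix the seed. For $k=1,\dots,m$, supply tags of the category of entry $k$ until $d_k$ of them have been published, and let $r_k$ be the number suppressed meanwhile. As long as fewer than $|d|$ tags have been published, (3) shows that fewer than $N$ have been supplied. Hence the process terminates within the horizon. Applying (3) at the end of each run gives (5), which proves (i).

By (i), $\sum_{r\in R}P(y(d)\mid h(d,r))\geqslant1$, so some term is at least $1/\#R$. By (4), every $r\in R$ satisfies $\sum_k(\theta d_k-r_k)w_k\geqslant0$. Therefore
$$\#R\leqslant\sum_{r\geqslant0}e^{\sum_k(\theta d_k-r_k)w_k}=\prod_k\frac{e^{\theta d_kw_k}}{1-e^{-w_k}}\leqslant\prod_ke^{\theta d_kw_k}\Big(1+\frac1{w_k}\Big).\qquad\square$$

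The integer counterpart of the water-filling rule in [1] takes a complete set of $t$ tags and removes $\lfloor\sigma t\rfloor$ of them, one at a time, always from a currently largest category.

**Proposition 5.2** (Deterministic suppression). *Every deterministic real-time strategy of rate $\sigma$ satisfies*
$$C=L\geqslant\ln\binom{\lfloor\rho N\rfloor+nJ}{nJ}.$$
*For $J=1$, so does the water-filling rule, with any fixed way of breaking ties.*

**Proof** The binomial coefficient counts the arrays with $|d|\leqslant\rho N$. By Lemma 5.1(i), a deterministic real-time strategy produces all of them.

For the water-filling rule, take such a $d$ and put $t=\lfloor|d|/\rho\rfloor\leqslant N$. Then $t-\lfloor\sigma t\rfloor=\lceil\rho t\rceil=|d|$. Add $\lfloor\sigma t\rfloor$ tags to a largest entry of $d$. That entry remains strictly largest until all the added tags have been removed, so the rule outputs $d$. □

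Publishing every tag leaks $\ln\binom{N+nJ}{nJ}$ nats. For fixed $n$, $J$ and $\sigma$, these strategies therefore save only a constant.

### 5.2. A Lower Bound for Randomized Strategies

Against a randomized strategy, we apply the steering lemma with short runs placed first. This limits the savings that the strategy can bring to each run.

**Theorem 5.3** (Lower bound). *For all $n$, $J$, $N$ and $\sigma\in(0,1)$,*
$$\mathcal L_J(\sigma)\geqslant nJ\,\ln\frac{\ln\left(1+\frac{\sigma N}{nJ}\right)}{e\,\theta J}.$$

**Proof** Consider arrays with entries in $\{0,\dots,\lfloor\rho N/m\rfloor\}$. Call an array *ascending* if no entry of any period exceeds an entry of a later period. An ascending array can be listed so that $d_1\leqslant\dots\leqslant d_m$. Apply Lemma 5.1(ii) with $w_k=1/(\theta d_k+\zeta)$, and let $\zeta\downarrow0$, to obtain
$$\max_hP(y(d)\mid h)\geqslant\prod_{k=1}^m\frac1{e(1+\theta d_k)}.\tag{6}$$

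There are at most $J^m$ ways to split the $m$ positions into $J$ ordered groups of size $n$, and every array is ascending with respect to at least one splitting. The right-hand side of (6) is symmetric in the entries, so its sum over the ascending arrays is the same for every splitting. It follows that
$$e^L\geqslant\Bigg(\frac1{eJ}\sum_{v=0}^{\lfloor\rho N/m\rfloor}\frac1{1+\theta v}\Bigg)^m.$$
Finally, the inner sum is at least $\int_0^{\rho N/m}\frac{dv}{1+\theta v}=\frac1\theta\ln(1+\sigma N/m)$. □

The bound is not caused by the first few tags. Suppose that $\sigma t+B$ suppressions are allowed in (3). If we use only entries in $[B/\sigma,(\rho N-B)/m]$, steering still ends within the horizon, and (5) acquires an additional term $B/\rho$. This costs a factor $e^{Bw_1/\rho}\leqslant e$ in (6). For fixed $n$, $J$, $\sigma$ and $B\leqslant\sqrt N$, the inner sum is still of order $\ln N$, so $L\geqslant nJ\ln\ln N-O(1)$.

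A history records the order of the tags as well as their counts. The next result shows that a comparable amount is leaked about the counts alone.

**Proposition 5.4** (Leakage of the histogram). *Let $J=1$. For every real-time strategy of rate $\sigma$, there is a prior on histories under which the observation multiplies the probability of guessing $x(t_1)$ by at least*
$$\left(\frac{\rho\ln(1+\sigma N/n)}{8e^2\theta}\right)^n.$$

**Proof** Put $c(v)=\lfloor\log_2(1+\theta v)\rfloor$. Given $d$ with entries at most $\rho N/n$, list the categories by increasing $c(d_i)$, breaking ties by label, and take $w_i=2^{-c(d_i)}$. Since $1\leqslant(1+\theta d_i)w_i<2$, Lemma 5.1(ii) and (4) give a history $h_d=h(d,r)$ with
$$P(d\mid h_d)\geqslant\prod_i\frac1{2e^2(1+\theta d_i)},\qquad\sum_ir_iw_i\leqslant2n.$$

This history is determined by its histogram $x=d+r$ and the nonnegative integers $\delta_i=c(x_i)-c(d_i)$. We have $2^{\delta_i}\leqslant(1+\theta x_i)w_i\leqslant2+\theta r_iw_i$. By concavity of the logarithm,
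$$\sum_i\delta_i\leqslant n\log_2(2+2\theta)=n\log_2(2/\rho).$$
At most $2^{n+A}$ nonnegative integer vectors of length $n$ have sum at most $A$. Hence at most $(4/\rho)^n$ distinct histories $h_d$ share a histogram.

For each histogram that occurs, keep one of these histories uniformly at random. Each $h_d$ is kept with probability at least $(\rho/4)^n$. Summing over $d$ as in Theorem 5.3, some outcome $S$ of this selection makes $\sum_y\max_{h\in S}P(y\mid h)$ at least the stated quantity. Under the uniform prior on $S$, this sum is exactly the factor gained in guessing the histogram. □

### 5.3. Single-Crawl Case

The *linear schedule* is $F(u)=Wu$, where $W$ has density $1/(\lambda w)$ on $[\rho,1]$. Each category thus receives a secret publication rate, chosen once. For fixed $n$, this is optimal even in the constant term.

**Theorem 5.5** (Single crawl). *For $J=1$, the linear schedule satisfies $L\leqslant n\ln(2+\lambda^{-1}\ln N)$. For fixed $n$ and $\sigma$, as $N\to\infty$, both $\mathcal L_1(\sigma)$ and $\mathcal C_1(\sigma)$ equal*
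$$n\ln\frac{\ln N}{\lambda}+o(1).$$

**Proof** Put $\mu(0)=\mu(1)=1$, and $\mu(v)=\lambda^{-1}\ln\frac v{v-1}$ for $v\geqslant2$. For $u\geqslant1$, the event $\lceil Wu\rceil=v$ means that $(v-1)/u<W\leqslant v/u$. Thus $\Pr\{\lceil Wu\rceil=v\}\leqslant\mu(v)$ for all $u\geqslant0$, and by independence,
$$P(y\mid h)\leqslant\prod_i\mu(y_i).\tag{7}$$
The first claim follows because $\sum_{v=0}^N\mu(v)=2+\lambda^{-1}\ln N$.

For the converse, fix $\gamma\in(0,\rho)$ and put $a_k=\lceil\gamma^{-k}\rceil$. Choose a positive integer $\Delta$ with $\rho'=\rho-2n\gamma^\Delta>\gamma$. Then choose $k_0\geqslant1$ such that $\rho'a_k>a_{k-1}$ for all $k\geqslant k_0$.

Consider the histograms $x_i=a_{k_i}\leqslant N/n$ whose indices are at least $k_0$ and differ pairwise by at least $\Delta$. There are $(1+o(1))(\ln N/\ln(1/\gamma))^n$ of them. Present each as $n$ runs of increasing length. When the run of category $i$ ends, at most $(1+2n\gamma^\Delta)x_i$ tags have been generated. By (3),
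$$a_{k_i-1}<\rho'x_i\leqslant Y_i\leqslant a_{k_i}.$$
The observation therefore identifies the histogram without error, and
$$C\geqslant n\ln\frac{\ln N}{\ln(1/\gamma)}-o(1).$$
To conclude, let $\gamma\uparrow\rho$ and recall that $C\leqslant L$. □

### 5.4. Repeated-Crawl Case

Two crawls defeat the linear schedule. If the attacker knows that a category has $N$ tags at the second crawl, it learns $W$ within $1/N$. It then recovers the count at the first crawl within a constant, so the leakage is at least $\ln N-O(1)$. The user cannot redraw $W$ after each crawl, because crawls are invisible.

We need a schedule whose slope fluctuates on every scale, while the total fluctuation stays within $\sigma$. We distribute the amplitudes like the marks on a ruler, so that every long range of scales contains a large one.

For $\ell\geqslant1$, let $\tau(\ell)$ be the largest power of two dividing $\ell$, and define
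$$\eta_\ell=2^{\ell-3},\qquad\alpha_\ell=\frac{\sigma\,\tau(\ell)}{4\,\ell\,b(\ell)^3}.$$
Let $\xi_{\ell,p}$, for $p\in\mathbb Z$, be independent and uniform on $[-\frac12,\frac12]$. Let $G_\ell$ take the value $\alpha_\ell\eta_\ell\xi_{\ell,p}$ at $p\eta_\ell$, and interpolate linearly in between. The *multiscale schedule* is
$$F(u)=\Big(1-\frac\sigma2\Big)u+\sum_{\ell\geqslant1}\big(G_\ell(u)-G_\ell(0)\big).$$

The function $G_\ell$ is $\alpha_\ell$-Lipschitz. Over $2^a\leqslant\ell<2^{a+1}$, the values $\tau(\ell)$ add up to $2^a(1+a/2)$. Hence
$$\sum_\ell\alpha_\ell\leqslant\frac\sigma4\sum_{a\geqslant0}\frac1{(1+a)^2}<\frac\sigma2,$$
so the series converges and (2) holds.

Put $K=b(N)$. Any $g$ consecutive integers include a multiple of a power of two greater than $g/2$. Consequently, any $g$ consecutive levels in $\{1,\dots,K\}$ include one with
$$\alpha_\ell\geqslant\frac{\sigma g}{8K\,b(K)^3}.\tag{8}$$

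Before stating the key lemma, we introduce some notation. Given integers $d_1,\dots,d_J\in\{1,\dots,N\}$, their *Cartesian tree* has as root the leftmost index of a largest $d_j$. Its two subtrees are built recursively from the indices on either side. Put $k_j=b(d_j)$. Let $k'_j$ be the corresponding value at the parent of $j$, with $k'_j=K$ at the root, and define the *gap*
$$g_j=k'_j-k_j+1\in\{1,\dots,K\}.$$

We shall also need Ball's theorem [15]: a section of a unit cube by an affine subspace of codimension $J$ has volume at most $2^{J/2}$. It is stated there for central sections, and parallel sections are no larger by the Brunn–Minkowski inequality.

**Lemma 5.6** (Joint density). *Suppose that $0=u_0<u_1<\dots<u_J$ and $u_j-u_{j-1}\geqslant d_j$ for all $j$. For the multiscale schedule, $(F(u_1),\dots,F(u_J))$ has a density bounded by*
$$\prod_{j=1}^J\frac{64\sqrt{10}\,K\,b(K)^3}{\sigma\,g_j\,2^{k_j}}.$$

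**Proof** For each $j$, we construct a perturbation $v_j$ of the variables $\xi$ that moves $F(u_j)$ and fixes $F(u_l)$ for every $l$ outside the subtree of $j$.

That subtree consists of the indices strictly between some $j^-\geqslant0$ and some $j^+\leqslant J+1$. Each of $j^-$ and $j^+$, if it lies in $\{1,\dots,J\}$, is a proper ancestor of $j$. Its entry $d_{j^\pm}$ is then at least $2^{k'_j-1}$.

Choose $\ell\in[k_j,k'_j]$ satisfying (8) with $g=g_j$. Write $\eta=\eta_\ell$ and $a=u_{j^-}$. If $l<j^-$, the interval between $u_l$ and $u_j$ contains $[u_{j^--1},u_{j^-}]$. If $l\geqslant j^+$, it contains $[u_{j^+-1},u_{j^+}]$. Therefore
$$|u_l-u_j|\geqslant2^{k'_j-1}\geqslant4\eta\quad\text{whenever }0\leqslant l<j^-\text{ or }j^+\leqslant l\leqslant J.\tag{9}$$

Let $p=\lfloor u_j/\eta\rfloor$. We distinguish two cases, setting all unspecified coordinates of $v_j$ to zero.

- If $a\geqslant(p-1)\eta$, give coordinate $(\ell,p')$ the value $p'-a/\eta$, for $p'=p-1,p,p+1$. Adding $v_j$ to $\xi$ changes $G_\ell(u)$ by $\alpha_\ell(u-a)$ on $[(p-1)\eta,(p+1)\eta]$, an interval containing both $a$ and $u_j$. Also, $\|v_j\|^2=2+3(p-a/\eta)^2\leqslant5$.
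- If $a<(p-1)\eta$, give coordinates $(\ell,p)$ and $(\ell,p+1)$ the value $1$. The change is $0$ at $a$ and $\alpha_\ell\eta$ at $u_j$, and $\|v_j\|^2=2$.

In both cases, the change vanishes at $a$ and at all points at distance at least $3\eta$ from $u_j$. By (9), it vanishes at $u_0=0$ and at every $u_l$ outside the subtree. Since $u_j-a\geqslant d_j$, the value $F(u_j)$ increases by at least
$$\alpha_\ell\min\{d_j,\eta\}\geqslant\alpha_\ell2^{k_j-3}\geqslant\frac{\sigma g_j2^{k_j}}{64K\,b(K)^3}=:e_j.$$

Now condition on all the variables outside the supports of the $v_j$. The remaining ones form a vector $\xi'$ uniform on a finite-dimensional unit cube. The vector of interest is $A\xi'$ plus a constant, for a fixed matrix $A$ with $J$ rows.

Order the rows so that ancestors precede descendants. Then $v_j$ is orthogonal to all the rows preceding row $j$, and its inner product with row $j$ is at least $e_j$. Row $j$ is thus at distance at least $e_j/\sqrt5$ from the span of the preceding rows. By Gram–Schmidt orthogonalization,
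$$\det(AA^{\mathsf T})^{1/2}\geqslant\prod_j\frac{e_j}{\sqrt5}.$$
The density of $A\xi'$ at a point is the volume of a section of the cube of codimension $J$, divided by $\det(AA^{\mathsf T})^{1/2}$. By Ball's theorem, it is at most $\prod_j\sqrt{10}/e_j$. Averaging over the conditioned variables completes the proof. □

**Theorem 5.7** (Repeated crawls). *The multiscale schedule defines a real-time strategy of rate $\sigma$ which satisfies, simultaneously for all $n$, $J$ and $N$,*
$$L\leqslant nJ\,\ln\left(1+\frac{405\,K\,b(K)^4}\sigma\right),\qquad K=b(N).$$

**Proof** The categories use independent schedules, so $e^L$ is at most the $n$th power of its value for one category. Assume then that $n=1$.

Consider first an observation whose increments $d_1,\dots,d_J$ are all positive. Any history that can produce it has $t_j-t_{j-1}\geqslant d_j$, with $t_0=0$. The observation confines $(F(t_1),\dots,F(t_J))$ to a cube of volume one. Its probability is therefore at most the bound of Lemma 5.6, which depends on $d$ alone.

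We sum this bound over $d$. The Cartesian tree has at most $4^J$ possible shapes. The shape and the gaps determine all the $k_j$, and each $k_j$ leaves at most $2^{k_j-1}$ values for $d_j$. Since $\sum_{g=1}^K1/g\leqslant b(K)$, the sum is at most
$$\left(4\cdot\frac{32\sqrt{10}\,K\,b(K)^3}\sigma\sum_{g=1}^K\frac1g\right)^J\leqslant\Gamma^J,\qquad\Gamma=\frac{405\,K\,b(K)^4}\sigma.$$

If exactly $J'$ specified increments are positive, we apply the same argument to those $J'$ crawls and ignore the others. Altogether,
$$e^L\leqslant\sum_{J'=0}^J\binom J{J'}\Gamma^{J'}=(1+\Gamma)^J.\qquad\square$$

Theorems 5.3 and 5.7 together yield our main result.

**Corollary 5.8** (Optimal leakage). *Fix $\sigma\in(0,1)$ and let $N\to\infty$. Uniformly for $n\leqslant\sqrt N$ and $J\leqslant\ln N$,*
$$\ln\ln N-\ln J-O(1)\leqslant\frac{\mathcal L_J(\sigma)}{nJ}\leqslant\ln\ln N+4\ln\ln\ln N+O(1).$$
*In particular, if also $J=(\ln N)^{o(1)}$, then $\mathcal L_J(\sigma)=(1+o(1))\,nJ\ln\ln N$.*

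This protection can be added to a strategy designed for the entropy criterion of [1], with little loss under that criterion.

**Corollary 5.9** (Preservation of entropy). *Pass the tags retained by any strategy through independent multiscale schedules of rate $\varepsilon\in(0,1)$. At most $\varepsilon t$ further tags are suppressed among the first $t$, and the bound of Theorem 5.7 holds with $\varepsilon$ in place of $\sigma$. At any crawl with a published tag, the apparent profiles $s$ and $s'$ before and after this stage satisfy $\mathrm H(s')\geqslant(1-\varepsilon)\mathrm H(s)$.*

**Proof** Each row of the combined channel is a mixture of rows of the second stage, so its maximal leakage is no larger than that of the second stage. Each category keeps at least a fraction $1-\varepsilon$ of its retained tags. This bounds the additional suppression, and gives $s'_i\geqslant(1-\varepsilon)s_i$ for all $i$. Thus $s'=(1-\varepsilon)s+\varepsilon s''$ for some distribution $s''$, and the last claim follows from the concavity of entropy. □

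### 5.5. Many-Category Case

When categories are numerous, the user may spend the budget on hiding some of them completely. We show that this reduces the Shannon leakage by a factor $\rho$. By Theorem 5.3, no such reduction is possible for maximal leakage in real time.

**Theorem 5.10** (Shannon leakage). *Fix $\sigma\in(0,1)$ and let $N\to\infty$. Uniformly for $(\ln N)^3\leqslant n\leqslant\sqrt N$,*
$$\mathcal C_1(\sigma)=(1-\sigma)\,n\,(\ln\ln N+\ln\ln\ln N)+O(n).$$
*The same formula holds for the optimum over clairvoyant strategies.*

**Proof** Put $\kappa=\ln N$ and $\beta=\ln(\kappa\ln\kappa)$, and take $N$ large. It suffices to prove the lower bound for clairvoyant strategies and the upper bound for a real-time one.

*Lower bound.* Let $X_1,\dots,X_n$ be independent, each with probabilities $1/(Ax)$ on the integers $x\in[N^{1/4},N^{1/2}]$. The normalizing constant satisfies $A\geqslant\kappa/5$, and $\sum_iX_i\leqslant N$. Present the histogram $X$ as runs of increasing length, breaking ties by label. Apply (3) at the end of each run, and then (4) with weights $1/X_i$. This gives
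$$\sum_i(1-Y_i/X_i)\leqslant\sigma n.\tag{10}$$

For an integer $y\geqslant0$, define $Z(y)=\mathrm E\big[e^{-\beta(1-y/X_1)}\mathbf 1\{X_1\geqslant y\}\big]$. Clearly $Z(0)=e^{-\beta}$. For $y\geqslant1$, we split the expectation into three ranges.

- If $y\leqslant x\leqslant2y$, then $1-y/x\geqslant(x-y)/(2y)$. Summing a geometric series, this range contributes at most $\dfrac{1+2y/\beta}{A\max\{y,N^{1/4}\}}\leqslant\dfrac3{A\beta}$.
- The range $2y<x\leqslant\beta y$ contributes at most $e^{-\beta/2}(\ln\beta)/A\leqslant1/(A\beta)$.
- The range $x>\beta y$ contributes at most $e^{1-\beta}$.

Since $A\beta\geqslant e^\beta/5$, we have $Z(y)\leqslant23e^{-\beta}$ for all $y$.

Compare the law of $X_i$ given $Y_i=y$ with its prior law reweighted by $e^{-\beta(1-y/x)}\mathbf 1\{x\geqslant y\}/Z(y)$. Their divergence is nonnegative, and averaging this inequality over $y$ gives
$$\mathrm I(X_i;Y_i)\geqslant\beta-\ln23-\beta\,\mathrm E[1-Y_i/X_i].$$
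By the independence of the $X_i$ and (10),
$$C\geqslant\mathrm I(X;Y)\geqslant\sum_i\mathrm I(X_i;Y_i)\geqslant\rho n\beta-n\ln23.$$

*Upper bound.* Put $\varepsilon=1/\ln\kappa$ and $\nu=\lceil2\kappa/\varepsilon^2\rceil$. Declare each category *silent*, independently, with probability $\sigma-2\varepsilon$. A category becomes a *leader*, permanently, when an arriving tag makes it one of the first $\nu$ categories to have generated $2^k$ tags, for some integer $k\geqslant0$. Leadership depends only on the tags, and there are at most $\nu\,b(N)$ leaders.

The strategy has two stages. The first suppresses each tag whose category is silent and not a leader. If doing so at time $t$ would bring its suppressions above $(\sigma-\varepsilon)t$, it *fails*, and passes that tag and all later ones. The second stage applies linear schedules of rate $\varepsilon$ to the surviving tags. The combined strategy is real-time and has rate $\sigma$.

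Fix a history and a time $t$. Let $a_i$ be the number of tags that category $i$ has generated by then while not a leader. If $2^k\leqslant a_i<2^{k+1}$, then at least $\nu$ categories have reached $2^k$ tags, so $a_i\leqslant2t/\nu$. As $\sum_ia_i\leqslant t$, we obtain $\sum_ia_i^2\leqslant2t^2/\nu$. Hoeffding's inequality [17] gives
$$\Pr\Big\{\sum_{i\text{ silent}}a_i>(\sigma-\varepsilon)t\Big\}\leqslant e^{-\varepsilon^2\nu}\leqslant N^{-2}.$$
The first stage thus fails with probability at most $1/N$. Hence, for every history, the expected number of nonzero entries of $Y$ is at most $(\rho+2\varepsilon)n+\nu\,b(N)+1$.

Let $\mu$ be as in Theorem 5.5, with rate $\varepsilon$, and put $S=\sum_{v=1}^N\mu(v)$. Then $S\leqslant1+\kappa/\varepsilon=1+e^\beta$. Let $Q$ be the product distribution whose marginals give mass $1/2$ to $0$, and $\mu(v)/(2S)$ to each $v=1,\dots,N$. Inequality (7) holds conditionally on the first stage, and so unconditionally. Therefore
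$$\ln\frac{P(y\mid h)}{Q(y)}\leqslant n\ln2+\#\{i:y_i>0\}\ln S.$$
By (1),
$$C\leqslant n\ln2+\big((\rho+2\varepsilon)n+\nu\,b(N)+1\big)\ln(1+e^\beta).$$
This is $\rho n\beta+O(n)$, because $\varepsilon\beta=O(1)$ and $\nu\,b(N)\beta=O(\kappa^2\ln^3\kappa)=O(n)$. □

**Corollary 5.11** (Price of real time). *Under the hypotheses of Theorem 5.10, the ratio of $\mathcal L_1(\sigma)$ to the optimal clairvoyant maximal leakage tends to $1/(1-\sigma)$. The corresponding ratio for Shannon leakage tends to $1$.*

**Proof** We use the following result of [6, Theorems 3 and 4]. Suppose that the only constraint on a finite channel is that each input $h$ be mapped into a prescribed nonempty set $B(h)$. Then the minima of $L$ and of $C$ both equal $-\ln\max_Q\min_hQ(B(h))$.

Clairvoyant strategies are exactly such channels, with $B(h)$ the set of histograms obtainable from $h$ subject to (3). By Theorem 5.10, their optimal maximal leakage is therefore $(\rho+o(1))\,n\ln\ln N$. On the other hand, Theorems 5.3 and 5.5 give $\mathcal L_1(\sigma)=n\ln\ln N+O(n)$. The second claim is immediate from Theorem 5.10. □

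## 6. Numerical Example

We illustrate the results with the profile $(0.1,0.2,0.7)$ used in [1], a rate $\sigma=0.1$ and a single crawl.

With $1000$ tags, water-filling publishes the histogram $(100,200,600)$, which raises the entropy from $0.80$ to $0.85$ nats. An informed attacker sees $900$ tags, and deduces that $999$ or $1000$ were generated. Since the third published count is far above the others, all the missing tags belong to that category. The actual histogram must be $(100,200,699)$ or $(100,200,700)$.

Under the linear schedule, the same observation is compatible with any counts in the ranges $100$–$111$, $200$–$222$ and $600$–$666$. The table evaluates our bounds on maximal leakage for $n=3$, in nats.

| $N$ | Any real-time strategy, at least (Theorem 5.3) | Linear schedule, at most (Theorem 5.5) | Water-filling or deterministic, at least (Proposition 5.2) |
|---|---|---|---|
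| $10^3$ | 7.3 | 12.7 | 18.6 |
| $10^4$ | 8.8 | 13.5 | 25.5 |
| $10^6$ | 10.6 | 14.7 | 39.3 |

We have not optimized the constants in Theorem 5.7, and that bound is not informative at these sizes.

## 7. Concluding Remarks

We have determined the limit of real-time tag suppression against an attacker who knows the strategy and crawls the published histogram. For a fixed rate enforced at all times, $n\leqslant\sqrt N$ and $J=(\ln N)^{o(1)}$, the optimal maximal leakage is asymptotically $\ln\ln N$ nats per category and per crawl. Reaching this limit takes randomization, but neither coordination between categories nor knowledge of the crawls. It is also compatible with the entropy criterion of [1], at the cost of a little additional suppression.

For a single crawl and many categories, our two metrics lead to different optima. Hiding entire categories lowers the Shannon leakage by a factor $1-\sigma$, whereas the same gain in maximal leakage requires knowledge of the future.

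Our lower bounds use histories in which interests change over time, and make no claim about identically distributed tags. Our upper bounds concern an attacker who sees histograms, and do not cover one who also sees the time stamp of every tag. Two quantitative questions remain open: whether the term $4\ln\ln\ln N$ in Corollary 5.8 can be removed for fixed $J\geqslant2$, and what the optimal leakage is once $J$ grows as a power of $\ln N$ or faster.
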